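# ONE POINTWISE INEQUALITY PROVES THE OPE GUARANTEE OF BELLMAN RECURSION DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bellman Recursion Diffusion (BRD) evaluates a policy by sampling a generator fitted to multi-step targets of a learned dynamics model. Its main theorem gives an iteration bound, a residual certificate, and a four-term bound on the off-policy evaluation (OPE) error. The original proof passes through twelve auxiliary statements. We prove all three claims, with the same hypotheses and constants, from one pointwise inequality. Its supremum is the iteration bound and its average is the certificate. Applied to the true occupancy, the certificate also gives the dynamics term. The only external result used is Hoeffding's inequality, for the sampling error. We also give a short proof of BRD's contraction–work relation.

## 1 INTRODUCTION

Off-policy evaluation predicts the return of a policy from data gathered by another one. One approach learns a generative model of the policy's discounted future and averages rewards over its samples (Janner et al., 2020; Farebrother et al., 2025). BRD (Anonymous, 2027) trains such a generator on targets that take $m$ steps in a frozen dynamics model before bootstrapping. Its main guarantee, BRD Theorem 3.5, shows that fitting error is amplified by at most $1/(1-\gamma^m)$ and that dynamics error enters as a separate term.

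The original proof propagates error in three ways. It iterates a contraction for the training sweeps, expands a series of signed kernels for the certificate, and compares powers of two Bellman operators for the dynamics. The scalar literature supplies three corresponding tools: approximate value iteration (Bertsekas & Tsitsiklis, 1996), residual identities (Munos, 2007; Xie & Jiang, 2020), and the simulation lemma (Kearns & Singh, 2002).

This note shows that one argument is enough. We take total variation at each state-action pair *before* propagating anything, so the error is a single bounded scalar function. We then treat the true occupancy as one more generator to be certified, at depth one. The contributions are:

- **Main proof.** BRD Theorem 3.5 in full, from one lemma and four short steps (Theorem 3.2; proof in Appendix C.1).
- **Extensions.** The same steps allow averaged dynamics error, averaged fitting error, and distances other than total variation (Theorem 3.2 and Corollary 3.3).
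- **Contraction and work.** A short proof of BRD Theorem 3.2, whose lower bound needs no computation (Theorem 3.4).

## 2 PRELIMINARIES

**Markov decision processes.** Fix state and action spaces $\mathcal S,\mathcal A$, a discount $\gamma\in(0,1)$, a reward with $|r(s,a,s')|\le R_{\max}$, and an evaluation policy $\pi_e$. The true dynamics are $P^\star$, and the frozen estimates are $\widehat P$ and $\widehat r$. A *root* is a pair $x=(s,a)$, and $d_0$ is the law of the initial root under $\pi_e$. The quantity to estimate is:

$$J=\mathbb E_{\pi_e,P^\star}\sum_{t\ge0}\gamma^t r(s_t,a_t,s_{t+1}).$$

**Kernels.** Juxtaposition denotes integration or composition of kernels. Thus $\mu f=\int f\,d\mu$ and $(Kf)(x)=\int f(y)K(dy|x)$. A *conditional law* is a Markov kernel from roots to transitions $(s,a,s')$.

From $x=(s,a)$, draw $s'\sim\widehat P(\cdot|x)$ and $a'\sim\pi_e(\cdot|s')$. Let $G(\cdot|x)$ be the law of $(s,a,s')$ and $T(\cdot|x)$ the law of $(s',a')$. Then $T^tG$ is the law of the transition at time $t$. Define $G_\star,T_\star$ likewise from $P^\star$.

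**Distances.** Let $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For kernels $F,H$ and a root law $\beta$, write:

$$|F-H|(x)=\mathrm{TV}\big(F(\cdot|x),H(\cdot|x)\big),\qquad D_\infty(F,H)=\sup_x|F-H|(x),\qquad D_\beta(F,H)=\beta|F-H|.$$

As in BRD, pointwise distances are taken to be measurable. For total variation this is automatic on standard Borel spaces, where the supremum can be restricted to a countable generating algebra. If $f$ takes values in $[b,c]$, then:

$$|\mu f-\nu f|=\Big|\int_b^c\big(\mu(f>t)-\nu(f>t)\big)\,dt\Big|\le(c-b)\,\mathrm{TV}(\mu,\nu).\tag{1}$$

**Concentration.** Hoeffding (1963, Theorem 2) gives the following for $\delta\in(0,1)$. With probability at least $1-\delta$, the average of $M$ independent variables in $[-R,R]$ lies within $2R\sqrt{\log(2/\delta)/(2M)}$ of its expectation.

## 3 A POINTWISE ANALYSIS OF BLOCK BELLMAN TARGETS

Section 3.1 recalls the objects and Section 3.2 states the inequality. Section 3.3 gives the guarantee, and Section 3.4 treats contraction and work. All proofs are in Appendix C.

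### 3.1 The Target and the Estimator

**Occupancies and block targets.** In kernel notation, the model occupancy, the true occupancy, and the depth-$m$ target of BRD are:

$$\widehat F=(1-\gamma)\sum_{t\ge0}\gamma^tT^tG,\qquad F^\star=(1-\gamma)\sum_{t\ge0}\gamma^tT_\star^tG_\star,\tag{2}$$

$$\mathcal B_mF=(1-\gamma)\sum_{t<m}\gamma^tT^tG+\gamma^mT^mF.\tag{3}$$

**Audit.** The generators $F_0,\dots,F_Q$ may be any conditional laws. The audit distribution and the generative certificate are:

$$\beta_m=(1-\gamma^m)\sum_{q\ge0}\gamma^{mq}d_0T^{mq},\qquad \varepsilon_{\rm gen}=\frac{D_{\beta_m}(F_Q,\mathcal B_mF_Q)}{1-\gamma^m}.\tag{4}$$

**Value estimation.** Let $\bar r$ be $\widehat r$ clipped to $[-R_{\max},R_{\max}]$. With the trained objects held fixed, draw independent transitions $Z_1,\dots,Z_M\sim d_0F_Q$ and set:

$$\widehat J=\frac1{(1-\gamma)M}\sum_{i=1}^M\bar r(Z_i).$$

### 3.2 The Pointwise Inequality

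Define the *error function* of a conditional law by $e_F=|F-\widehat F|$. It takes values in $[0,1]$.

**Lemma 3.1 (Pointwise error inequality).** *For all conditional laws $F,H$ and every $m\ge1$, at every root:*

$$e_H\le|H-\mathcal B_mF|+\gamma^mT^me_F.\tag{5}$$

The error of $H$ is at most its distance to the target plus the discounted error that the target inherits from $F$. Because $F$, $H$, and $m$ are arbitrary, one inequality serves three purposes:

| $(H,F)$ | Depth | Operation on (5) | Result |
|---|---|---|---|
| $(F_\ell,F_{\ell-1})$ | $m$ | supremum | iteration bound |
| $(F_Q,F_Q)$ | $m$ | average under $\beta_m$ | certificate |
| $(F^\star,F^\star)$ | $1$ | average under $\beta_1$ | dynamics term |

### 3.3 Theoretical Guarantees

**Assumption 1 (Fitting error).** $D_\infty(F_\ell,\mathcal B_mF_{\ell-1})\le\varepsilon_{\rm proj}$ for $\ell=1,\dots,Q$.

**Assumption 2 (Model error).** $D_\infty(\widehat P,P^\star)\le\varepsilon_{\rm dyn}$ and $\sup|\widehat r-r|\le\varepsilon_r$.

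**Theorem 3.2 (OPE guarantee; BRD Theorem 3.5).** *Assumption 1 implies:*

$$D_\infty(F_Q,\widehat F)\le\gamma^{mQ}D_\infty(F_0,\widehat F)+\frac{1-\gamma^{mQ}}{1-\gamma^m}\,\varepsilon_{\rm proj}.\tag{6}$$

*Neither assumption is needed for:*

$$D_{d_0}(F_Q,\widehat F)\le\varepsilon_{\rm gen}.\tag{7}$$

*Assumption 2 implies that, with probability at least $1-\delta$:*

$$|\widehat J-J|\le\frac{2R_{\max}\varepsilon_{\rm gen}}{1-\gamma}+\frac{2R_{\max}\varepsilon_{\rm dyn}}{(1-\gamma)^2}+\frac{\varepsilon_r}{1-\gamma}+\frac{2R_{\max}}{1-\gamma}\sqrt{\frac{\log(2/\delta)}{2M}}.\tag{8}$$

*In addition, (8) holds with $\varepsilon_{\rm dyn}$ replaced by the average $\bar\varepsilon_{\rm dyn}=D_{\beta_1}(\widehat P,P^\star)\le\varepsilon_{\rm dyn}$.*

The proof explains why the dynamics term does not depend on $m$. The true occupancy is certified at depth one, whatever depth was used in training.

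**Corollary 3.3 (Other distances and averaged fitting error).**

*(a) Let $\mathcal G$ be a nonempty, uniformly bounded class of measurable functions. Claims (6) and (7) remain true when TV is replaced by $\sup_{g\in\mathcal G}|\mu g-\nu g|$ in them, in Assumption 1, and in (4). Call the new certificate $\varepsilon^{\mathcal G}_{\rm gen}$. If $r=Lg+c$ for some $g\in\mathcal G$, $L\ge0$, and constant $c$, the first term of (8) may be replaced by $L\varepsilon^{\mathcal G}_{\rm gen}/(1-\gamma)$.*

*(b) Without either assumption:*

$$\frac1Q\sum_{\ell=0}^{Q-1}D_{d_0}(F_\ell,\widehat F)\le\frac{1+\sum_{\ell=1}^QD_{\beta_m}(F_\ell,\mathcal B_mF_{\ell-1})}{(1-\gamma^m)\,Q}.$$

Part (a) covers the 1-Wasserstein distance of a bounded metric, in its dual form, with no Lipschitz condition on the dynamics. Part (b) controls the average sweep using fitting errors measured only under $\beta_m$.

### 3.4 Contraction and Work

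For real weights $v=(v_0,\dots,v_k)$, let $\mathcal B_v=\sum_nv_n\mathcal B_1^n$. We use the access model of BRD Appendix C.11. A sampler starts at a given root, may call the model or draw from $F$ only at roots it has seen, and cannot name a state it has not seen. Its cost is its expected number of model calls on the worst instance.

**Theorem 3.4 (Contraction–work relation; BRD Theorem 3.2).** *The operator $\mathcal B_v$ preserves conditional laws on all finite MDPs exactly when $v$ is a probability vector. In that case its best uniform modulus in $D_\infty$ and the least cost of sampling $\mathcal B_vF$ exactly are both attained, and equal:*

$$\kappa(v)=\sum_nv_n\gamma^n,\qquad \mathrm{cost}(v)=\frac{1-\kappa(v)}{1-\gamma}.$$

*If $v$ is supported on $\{0,\dots,m\}$, then $\kappa(v)\ge\gamma^m$. Equality holds only for $v_m=1$, which gives $\mathcal B_m$.*

The relation counts one event in two ways. A sampler that stops with probability $1-\gamma$ after each call avoids bootstrapping with probability $1-\kappa(v)$.

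## 4 COMPARISON OF PROOFS

**The original proof.** The table lists the twelve statements behind BRD Theorem 3.5 and their replacements in Appendix C.1. None of the twelve is assumed here.

| Task | BRD | This note |
|---|---|---|
| Total variation | Lemmas C.1–C.3, using a Hahn decomposition | Inequality (1) |
| Iteration | Lemma C.6; Propositions 3.1, C.8 | Lemma 3.1 and Step 1 |
| Certificate | Lemma C.19, a signed-kernel series; first step of Theorem C.20 | Step 2, one integration |
| Dynamics | Lemmas C.10, C.11, with an induction on depth; Proposition 3.4 | Step 3, which reuses Step 2 |
| Readout | Lemma C.30, then a triangle inequality | Step 4, essentially unchanged |

The new proof needs no composition law for block operators, no limit of signed kernels, and no $m$-step comparison of two models.

**The route through known scalar arguments.** We know of no other written proof of the theorem. The shortest alternative we can assemble from the literature combines three arguments: the contraction recursion, the telescoping identity of Xie & Jiang (2020, Lemma 1), and the recursive proof of the simulation lemma (see Lobel & Parr, 2024, Appendix A).

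Applied from $d_0$ to indicator rewards, the telescoping identity bounds only $\mathrm{TV}(d_0F_Q,d_0\widehat F)$. Claim (7) is stronger, because the maximizing event may vary with the root. To recover it, one applies the identity from each root, maximizes over events, and recombines the root-dependent occupancies. This amounts to the original resolvent argument. Maximizing first, as (5) does, removes that detour and also replaces the other two recursions.

## 5 CONCLUSION

The three claims of the BRD guarantee follow from one inequality for a bounded error function. Fitting error and dynamics error are both Bellman residuals against the frozen model, so one certificate controls both.

## AI USE STATEMENT

This note was written by an AI model. Its proofs have not been refereed or machine-checked.

## REFERENCES

Anonymous. Bellman recursion diffusion for off-policy evaluation. Submission to ICLR, 2027.

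D. Bertsekas and J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

L. Blier, C. Tallec, and Y. Ollivier. Learning successor states and goal-dependent values: A mathematical viewpoint. arXiv:2101.07123, 2021.

C. Dann, Y. Mansour, and M. Mohri. Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032, 2026.

J. Farebrother, M. Pirotta, A. Tirinzoni, R. Munos, A. Lazaric, and A. Touati. Temporal difference flows. *ICML*, 2025.

D. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

M. Janner, I. Mordatch, and S. Levine. γ-models: Generative temporal difference learning for infinite-horizon prediction. *NeurIPS*, 2020.

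M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 46:541–561, 2007.

A. Sharifnassab and R. Sutton. Tabular TD descends the absolute Bellman error. arXiv:2612.31756, 2026.

L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2025.

A. Wald. On cumulative sums of random variables. *Annals of Mathematical Statistics*, 15:283–296, 1944.

H. Wiltzer, J. Farebrother, A. Gretton, Y. Tang, A. Barreto, W. Dabney, M. Bellemare, and M. Rowland. A distributional analogue to the successor representation. *ICML*, 2024.

T. Xie and N. Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. arXiv:2003.03924, 2020.

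H. Yu, A. R. Mahmood, and R. Sutton. On generalized Bellman equations and temporal-difference learning. arXiv:1704.04463, 2017.

# Supplementary Materials

## A LIMITATIONS AND SCOPE

**Novelty.** Apart from its last sentence, Theorem 3.2 is due to Anonymous (2027), as is Theorem 3.4. The contribution here is a shorter derivation from classical ideas, which Appendix B credits.

**Sharpness.** We keep the original constants. Lobel & Parr (2024) give a tighter, nonlinear dependence on uniform dynamics error. The total-variation floor described in BRD Remark C.18 still applies to $\varepsilon_{\rm gen}$.

**Diffusion.** The guarantee does not depend on how the generators are trained. We do not revisit the score equation (BRD Theorem 3.3), which the guarantee does not use.

## B RELATED WORK

**Error propagation.** Working with componentwise inequalities before choosing a norm follows Munos (2007). Step 2 uses the occupancy flow equation, which also underlies Lemma 1 of Xie & Jiang (2020). We apply it to a total-variation error function instead of a signed value error. Related weightings appear in van der Laan & Kallus (2025) for $L^2$ contraction and in Sharifnassab & Sutton (2026) for $\ell_1$ descent.

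**Simulation lemmas.** Reading model error as the Bellman residual of the other model's value function is a known device for scalar values (see Foster & Rakhlin, 2023). Occupancy-averaged simulation bounds are also standard (see Dann et al., 2026, Lemma 12). The function $h$ in Step 3 is the kernel of BRD Lemma C.10, specialized to $F^\star$.

**Multi-step targets.** Multi-step equations for successor measures appear in Blier et al. (2021) and Wiltzer et al. (2024). Wasserstein contraction is studied by the latter and by Farebrother et al. (2025). Yu et al. (2017) define Bellman operators through randomized stopping. In Appendix C.3, the sampler and the use of a deterministic chain come from BRD Theorem C.12, and the counting step is an instance of Wald's identity (Wald, 1944).

## C DETAILED THEORETICAL GUARANTEES

**Organization.** Appendix C.1 contains the entire proof of the main theorem. Appendices C.2 and C.3 prove the additional results.

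### C.1 The OPE guarantee

*Proof of Lemma 3.1.* The terms with $t\ge m$ in the series for $\widehat F$ sum to $\gamma^mT^m\widehat F$. Subtracting that series from (3) gives:

$$\mathcal B_mF-\widehat F=\gamma^mT^m(F-\widehat F).\tag{9}$$

Hence, for every root $x$ and event $A$:

$$|H(A|x)-\widehat F(A|x)|\le|H(A|x)-\mathcal B_mF(A|x)|+\gamma^m\int|F(A|y)-\widehat F(A|y)|\,T^m(dy|x).$$

The integrand is at most $e_F(y)$. Take the supremum over $A$. □

*Proof of Theorem 3.2.*

*Step 1 (supremum).* Put $(H,F)=(F_\ell,F_{\ell-1})$ in (5). Assumption 1 gives $\sup e_{F_\ell}\le\varepsilon_{\rm proj}+\gamma^m\sup e_{F_{\ell-1}}$. Applying this $Q$ times proves (6).

*Step 2 (average).* Separating the term $q=0$ in (4) gives $\beta_m=(1-\gamma^m)d_0+\gamma^m\beta_mT^m$. Integrate the bounded function $e_F$ against this identity and use (5) with $H=F$:

$$(1-\gamma^m)\,d_0e_F=\beta_m\big(e_F-\gamma^mT^me_F\big)\le\beta_m|F-\mathcal B_mF|.\tag{10}$$

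This holds for every conditional law $F$ and every depth. The choice $F=F_Q$ proves (7).

*Step 3 (certify the true occupancy).* Fix $x=(s,a)$ and an event $A$, and set:

$$h(s')=(1-\gamma)\mathbf 1_A(s,a,s')+\gamma\int F^\star(A|s',a')\,\pi_e(da'|s')\in[0,1].$$

By (3), $\mathcal B_1F^\star(A|x)=(\widehat Ph)(x)$. By (2), $F^\star=(1-\gamma)G_\star+\gamma T_\star F^\star$, so $F^\star(A|x)=(P^\star h)(x)$. Inequality (1) therefore gives $|F^\star-\mathcal B_1F^\star|\le|\widehat P-P^\star|$ at every root. Now (10), at depth one with $F=F^\star$, yields:

$$(1-\gamma)\,d_0e_{F^\star}\le\bar\varepsilon_{\rm dyn}\le\varepsilon_{\rm dyn}.\tag{11}$$

*Step 4 (read out the value).* Let $\mu=d_0F_Q$ and $\nu=d_0F^\star$. For every event $A$, the triangle inequality through $\widehat F$ gives $|\mu(A)-\nu(A)|\le d_0e_{F_Q}+d_0e_{F^\star}$. By (7) and (11):

$$\mathrm{TV}(\mu,\nu)\le\varepsilon_{\rm gen}+\frac{\bar\varepsilon_{\rm dyn}}{1-\gamma}.$$

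Integrating the bounded reward term by term in (2) gives $\nu r=(1-\gamma)J$. Thus:

$$(1-\gamma)(\widehat J-J)=(\mu r-\nu r)+\mu(\bar r-r)+\Big(\frac1M\sum_{i=1}^M\bar r(Z_i)-\mu\bar r\Big).$$

We bound the three terms in absolute value.

- The first is at most $2R_{\max}\mathrm{TV}(\mu,\nu)$, by (1).
- The second is at most $\varepsilon_r$, since clipping to an interval containing $r$ cannot move $\widehat r$ away from $r$.
- The third is at most $2R_{\max}\sqrt{\log(2/\delta)/(2M)}$ with probability at least $1-\delta$, by Hoeffding's inequality.

Dividing by $1-\gamma$ proves (8) with $\bar\varepsilon_{\rm dyn}$, and hence with $\varepsilon_{\rm dyn}$. □

### C.2 Other distances and averaged fitting error

*Proof of Corollary 3.3.* (a) In the proof of Lemma 3.1, integrate (9) against $g\in\mathcal G$ instead of $\mathbf 1_A$. The new error functions are bounded, so Steps 1 and 2 apply unchanged. In Step 4, write:

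$$\mu r-\nu r=d_0(F_Q-\widehat F)r+d_0(\widehat F-F^\star)r.$$

In absolute value, the first term is at most $L\varepsilon_{\rm gen}^{\mathcal G}$. The second is at most $2R_{\max}\bar\varepsilon_{\rm dyn}/(1-\gamma)$, by (1) and (11) in total variation.

(b) Average (5) under $\beta_m$ with $(H,F)=(F_\ell,F_{\ell-1})$, and substitute $\gamma^m\beta_mT^m=\beta_m-(1-\gamma^m)d_0$:

$$(1-\gamma^m)\,d_0e_{F_{\ell-1}}\le D_{\beta_m}(F_\ell,\mathcal B_mF_{\ell-1})+\beta_me_{F_{\ell-1}}-\beta_me_{F_\ell}.$$

Sum over $\ell=1,\dots,Q$ and use $\beta_me_{F_0}-\beta_me_{F_Q}\le1$. □

### C.3 The contraction–work relation

*Proof of Theorem 3.4.* Iterating (9) at depth one and comparing with (9) at depth $n$ shows that $\mathcal B_1^n=\mathcal B_n$, where $\mathcal B_0$ is the identity. Write $\kappa=\sum_nv_n\gamma^n$.

*Step 1 (valid weights).* A probability vector $v$ gives a mixture of conditional laws. Conversely, suppose $\mathcal B_v$ preserves conditional laws. Total mass forces $\sum_nv_n=1$.

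Take a deterministic chain of distinct states $y_0\to\dots\to y_k$, with one action $a$ and with $y_k$ absorbing. Let $F(\cdot|y_n,a)$ be the point mass at the loop $(y_n,a,y_n)$. None of the first $k$ transitions from $y_0$ is a loop. So $\mathcal B_vF(\cdot|y_0,a)$ gives the loop at $y_n$ mass $v_n\gamma^n$, which forces $v_n\ge0$.

*Step 2 (modulus).* By (9):

$$\mathcal B_vF-\mathcal B_vH=\sum_nv_n\gamma^nT^n(F-H).$$

Evaluating on events gives $D_\infty(\mathcal B_vF,\mathcal B_vH)\le\kappa D_\infty(F,H)$. Equality holds for any two distinct laws that ignore the root, since then $T^n(F-H)=F-H$. The final claim of the theorem follows from $\gamma^n>\gamma^m$ for $n<m$.

*Step 3 (a sampler).* Draw $n\sim v$ and follow the model for at most $n$ calls. After each call, toss an independent coin with heads probability $1-\gamma$. On heads, stop and return the latest transition. If no head occurs, return a draw from $F$ at the current root. By (3), the output has law $\mathcal B_vF$.

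Let $N$ count the calls. No head occurs with probability $\kappa$. At most one head occurs, and coin $i$ is independent of the event $\{N\ge i\}$. Therefore, on every instance:

$$1-\kappa=\sum_{i\ge1}\Pr(N\ge i,\ \text{coin }i\text{ is heads})=(1-\gamma)\,\mathbb EN.$$

*Step 4 (optimality).* Start at $y_0$ in the instance of Step 1, and let $y_I$ be the last coordinate of the output. A draw from $F$ reveals no new state, and a model call reveals at most the next one. Every sampler therefore makes at least $I$ calls. The sampler of Step 3 makes exactly $I$. All exact samplers have the same law of $I$, so none has a smaller expected cost. □
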